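# Sharp error rates for compressed Tucker decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pietrosanu, Jiang and Kong estimate a Tucker decomposition of an order-$q$ tensor from $q$ compressed copies, each reduced by oblivious random embeddings along all modes but one. Their guarantees need embedding dimensions proportional to $\varepsilon^{-2}$ for relative error $\varepsilon$. This work determines how far those dimensions can be lowered. For rank $R$ and every fixed order, $\Theta(R/\varepsilon)$ rows per mode are necessary and sufficient for a decomposition within a factor $1+\varepsilon$ of the global optimum. The two updates that make up their algorithm have different thresholds: $\Theta(R/\sqrt\varepsilon)$ for the core, and $\Theta(R/\varepsilon^2)$ for an orthonormal factor with a prescribed core. A single factor update can therefore need many more rows than the whole decomposition. The lower bounds hold for all oblivious embeddings and all estimators. The upper bounds use one draw of Gaussian embeddings and combine the $q$ compressed copies so that every first-order error cancels.

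**Keywords:** dimension reduction, lower bound, low-rank approximation, random embedding, Tucker decomposition

## 1 Background and Motivation

An orthogonal Tucker decomposition represents a tensor as
$$[\Lambda\mid\Gamma_1,\dots,\Gamma_q]=\Lambda\times_1\Gamma_1\cdots\times_q\Gamma_q,$$
where each factor $\Gamma_j\in\mathbb R^{n_j\times R_j}$ has orthonormal columns. To fit this model to a large tensor $X$, Pietrosanu et al. [1] draw oblivious embeddings $A_j\in\mathbb R^{m_j\times n_j}$ and form the *leave-one-out compressions*
$$B_j=X\times_{\ell\ne j}A_\ell,\qquad j\in[q].$$
Their algorithm, HOOI-RE, updates $\Gamma_j$ by solving an orthogonal Procrustes problem on $B_j$. It updates $\Lambda$ by least squares on the fully compressed tensor.

Their analysis shows that compression nearly preserves the objective. With $R=\max_jR_j$, and omitting logarithms, it needs $q^2R^2/\varepsilon^2$ rows for exact decompositions [1, Theorem 2.4]. A factor update with a full-rank core needs $q^3n_jR_j/\varepsilon^2$ rows [1, Theorem 2.6]. Neither result controls the final decomposition. The authors also report that keeping the embeddings fixed across iterations increases the error, and they leave this unanalyzed. We ask how accurate a decomposition the fixed compressions $B_1,\dots,B_q$ can support.

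One-pass Tucker methods are given by Sun et al. [2], Bucci & Robol [3], and, for leave-one-out compressions, Haselby et al. [4]. Their error bounds exceed the optimum by a factor that grows with $q$. Ma & Solomonik [5] bound the error of individual sketched updates. The $(1+\varepsilon)$-approximations in [6, 7] first find search spaces and then preserve the objective on them, which requires a second embedding with at least $R/\varepsilon^2$ rows. Even for matrices, the one-pass rank-$R$ guarantees that we know of use at least one embedding of that size [8, 9, 10].

This article considers three tasks. Each asks for $Y$ minimizing $\|X-Y\|^2$ to within a factor $1+\varepsilon$, given only the $A_j$, the $B_j$, and any prescribed components. For constant success probability, small $\varepsilon$ and large modes, the results are as follows.

| Task | Prescribed | Rows sufficient | Rows necessary |
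|---|---|---|---|
| (C) core update | all factors | $O(R/\sqrt\varepsilon)$ | $\Omega(R/\sqrt\varepsilon)$ |
| (D) full decomposition | nothing | $O(q^2R/\varepsilon)$ | $\Omega(R/\varepsilon)$ |
| (F) factor update | core, all factors but one | $O(R/\varepsilon^2)$ | $\Omega(R/\varepsilon^2)$ |

There are two main contributions.

- We construct an estimator for (D) whose relative excess error decays like $1/m$ in the embedding dimension $m$ (Theorem 2.7). It makes no assumption on $X$, such as a spectral gap or incoherence, and its dimension bound has no logarithms in $R$, $\varepsilon$ or the mode sizes.
- We prove the three lower bounds (Theorem 2.8). The bound for (F) shows that preserving the objective, as in [1], cannot give the optimal rate for (D).

Our estimator starts from the range finder of Halko et al. [11] and the pseudoinverse core estimate of [1, 2]. It corrects that estimate with a linear combination of the kind used in blending interpolation [12] and the jackknife. The main work is to bound the remaining noise at every scale and to show that the best Tucker approximation is stable under such noise. The lower bounds use a standard device, a Gaussian block that the measurements do not see. The one for (D) parallels a streaming space bound of Clarkson & Woodruff [8].

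## 2 Theoretical Results

### 2.1 Notation

Throughout, $q\ge2$, and $c,C$ denote positive absolute constants. We write $X_{[j]}$ for the mode-$j$ matricization, $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_{\rm op}$ for the operator norm. For a random scalar or tensor $T$, let $\|T\|_{L^p}=(\mathbb E\|T\|^p)^{1/p}$. Gaussian matrices have independent $N(0,1)$ entries. Projectors are orthogonal, and for projectors $P_1,\dots,P_q$ we write $PX=X\times_{j\in[q]}P_j$.

Let $\mathcal T$ be the closed set of tensors with $\operatorname{rank}Y_{[j]}\le R_j$ for all $j$. Multiplication along any mode preserves $\mathcal T$. Fix a nearest point $Y^*\in\mathcal T$ to $X$, and put $\Delta=\|X-Y^*\|$.

We measure noise by
$$\nu(Z)=\inf\Big\{\sum_{j}\|(Z_j)_{[j]}\|_{\rm op}:Z=Z_1+\dots+Z_q\Big\}.$$
If every $D_{[j]}$ has rank at most $r$, then duality of the operator and nuclear norms gives
$$|\langle Z,D\rangle|\le\sqrt r\,\nu(Z)\,\|D\|.\tag{1}$$
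The standard Gaussian facts (G1)–(G3) are stated in the appendix.

### 2.2 Core and Factor Updates Under Gaussian Embeddings

Let $U_j\in\mathbb R^{n_j\times k_j}$ be fixed matrices with orthonormal columns, and let $A_j\in\mathbb R^{m\times n_j}$ be independent Gaussian matrices with $m\ge k_j+2$. Define
$$P_j=U_jU_j^\top,\qquad C_j=U_j(A_jU_j)^\dagger,\qquad N_j=C_jA_j(I-P_j).$$
Almost surely $C_jA_j=P_j+N_j$. The matrices $A_jU_j$ and $A_j(I-P_j)$ are independent. Conditionally on the $C_j$, we may therefore write $N_j=C_jG_j(I-P_j)$ with independent Gaussian $G_j$.

The *blended estimate* of $PX$ is
$$\hat X=\sum_{j=1}^qB_j\times_jP_j\times_{\ell\ne j}C_\ell\;-\;(q-1)\,(B_1\times_1A_1)\times_{\ell\in[q]}C_\ell.\tag{2}$$
Without its coefficient, the last term is the fit given by the HOOI-RE core update. For $S\subseteq[q]$, set
$$X_S=X\times_{\ell\in S}(I-P_\ell)\times_{\ell\notin S}P_\ell,\qquad X[S]=X\times_{\ell\in S}N_\ell\times_{\ell\notin S}P_\ell.$$
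The $X_S$ are mutually orthogonal and sum to $X$.

**Lemma 2.1.** *We have $\hat X=PX-Z$, where*
$$Z=\sum_{|S|\ge2}(|S|-1)\,X[S].\tag{3}$$
*The $X[S]$ are orthogonal in $L^2$, and*
$$\mathbb E\|X[S]\|^2=\|X_S\|^2\prod_{\ell\in S}\frac{k_\ell}{m-k_\ell-1}.$$

*Proof.* Expand each $C_\ell A_\ell$ as $P_\ell+N_\ell$. The $j$th summand of (2) becomes $\sum_{S\not\ni j}X[S]$, and the last term becomes $(q-1)\sum_SX[S]$. The coefficient of $X[S]$ is thus $(q-|S|)-(q-1)=1-|S|$.

If $\ell$ belongs to exactly one of $S$ and $S'$, then $\langle X[S],X[S']\rangle$ is linear in $G_\ell$ and has mean zero. For fixed $C_\ell$ and $T$ we have $\mathbb E\|T\times_\ell C_\ell G_\ell\|^2=\|C_\ell\|^2\|T\|^2$. Apply this along each mode in $S$ and use (G1). ∎

The cancellation of the terms with $|S|=1$ squares the error rate of the core update.

**Proposition 2.2.** *Let $m\ge5R+1$ and $\kappa=R/(m-R-1)$. Write $\mathrm{opt}$ for the least squared error in the given task. With Gaussian embeddings,*

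*(i) task (C) has an estimator with $\mathbb E\|X-\hat Y\|^2\le(1+\kappa^2)\,\mathrm{opt}$;*

*(ii) task (F) has an estimator with $\mathbb E\|X-\hat Y\|^2\le(1+4\sqrt\kappa)\,\mathrm{opt}$.*

*Proof.* Note that $\kappa\le1/4$. For (i), take $U_j=\Gamma_j$ and $\hat Y=\hat X$. Then $\mathrm{opt}=\sum_{S\ne\emptyset}\|X_S\|^2$, and the excess error is $\|Z\|^2$. The claim follows from Lemma 2.1, because $(s-1)^2\kappa^s\le\kappa^2$ for $s\ge2$.

For (ii), let $j$ be the free mode. Take $U_\ell=\Gamma_\ell$ for $\ell\ne j$, and set $P_j=I$. Let $\hat Y$ be the feasible tensor nearest to
$$\tilde X=B_j\times_{\ell\ne j}C_\ell=\sum_{S\not\ni j}X[S].$$
Finding $\hat Y$ is an ordinary Procrustes problem.

Let $a$ be the distance from $PX$ to the feasible set, and put $b=\|X-PX\|$ and $z=\|\tilde X-PX\|$. Then $\mathrm{opt}=a^2+b^2$, and the calculation in Lemma 2.1 gives $\mathbb Ez^2\le\kappa b^2$. By the triangle inequality, $\|PX-\hat Y\|\le a+2z$. The expected excess is therefore at most $4\sqrt\kappa\,ab+4\kappa b^2\le4\sqrt\kappa\,(a^2+b^2)$. ∎

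By comparison, when all ranks equal $R$ and the residual is $X_{\{1\}}$, the uncorrected core update has expected excess exactly $\kappa\cdot\mathrm{opt}$.

### 2.3 Full Decompositions Under Gaussian Embeddings

When no factors are prescribed, half of the rows are used to find the $U_j$.

> **Algorithm 1.** The input consists of Gaussian embeddings with $2m$ rows, their compressions $B_j$, and a search dimension $k$.
>
> 1. Split each $A_j$ into blocks $A_j'$ and $A_j''$ of $m$ rows. The compressions for either family of blocks are subtensors of the $B_j$.
> 2. Let $U_j$ consist of the leading $\min(k,n_j)$ left singular vectors of $(X\times_{\ell\ne j}A'_\ell)_{[j]}$.
> 3. Form $\hat X$ by (2), using the $A_j''$ and their compressions.
> 4. Return a nearest point $\hat Y$ to $\hat X$ in $\{Y\in\mathcal T:PY=Y\}$.

Step 4 is a Tucker problem of size at most $k\times\dots\times k$. We first show that step 2 leaves a residual of small operator norm in each mode.

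**Lemma 2.3.** *Let $k\ge2R$ and $m\ge1600qk$, and put $H_j=(I-P_j)X_{[j]}$. With probability at least $1-2qe^{-k}$,*
$$\|H_j\|_{\rm op}\le C\Delta/\sqrt k\quad\text{and}\quad\|H_j\|\le C\Delta\qquad\text{for all }j,\tag{4}$$
*and*
$$\|X-PY^*\|^2\le(1+CqR/k)\,\Delta^2.\tag{5}$$

*Proof.* Fix $j$ with $n_j>k$, since otherwise $H_j=0$. Let $L$ be the Kronecker product of the $A'_\ell/\sqrt m$ over $\ell\ne j$. Write $X_{[j]}=V+T$, where $V$ is a best rank-$k$ approximation. The squared singular values of $X_{[j]}$ after the $R$th sum to at most $\Delta^2$. Hence $\|T\|\le\Delta$ and $\|T\|_{\rm op}^2\le2\Delta^2/k$.

By Lemmas A.1 and A.2 and Markov's inequality, the following both hold with probability at least $1-2e^{-k}$:
$$\|TL^\top\|_{\rm op}\le C\Delta/\sqrt k,\qquad \|Lv\|^2\ge\tfrac12\|v\|^2\ \text{ on the row space of }V.$$
Since $VL^\top$ has rank at most $k$,
$$\|(I-P_j)X_{[j]}L^\top\|_{\rm op}=\sigma_{k+1}(X_{[j]}L^\top)\le\|TL^\top\|_{\rm op}.$$
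It follows that
$$\|(I-P_j)V\|_{\rm op}\le\sqrt2\,\|(I-P_j)VL^\top\|_{\rm op}\le2\sqrt2\,\|TL^\top\|_{\rm op}.$$
This gives the first bound in (4). The singular values of $H_j$ are at most those of $X_{[j]}$, so $\|H_j\|^2\le R\|H_j\|_{\rm op}^2+\Delta^2$. This gives the second.

For (5), let $E_j$ apply $P_\ell$ along the modes $\ell<j$ and $I-P_j$ along mode $j$. The $E_j$ are mutually orthogonal projectors with sum $I-P$. Therefore
$$\|X-PY^*\|^2-\Delta^2=\sum_j\big(2\langle E_jX,E_jY^*\rangle-\|E_jY^*\|^2\big).$$
The tensor $E_jY^*$ has mode-$j$ rank at most $R$, so the inner product is at most $\sqrt R\,\|H_j\|_{\rm op}\|E_jY^*\|$. The $j$th term is thus at most $R\|H_j\|_{\rm op}^2$. ∎

For the next two results, assume $m\ge1600qk$ and condition on the $A_j'$ and the $C_j$. Suppose that (4) holds and that
$$\|C_j\|_{\rm op}\le2/\sqrt m\qquad\text{for all }j.\tag{6}$$
Only the $G_j$ remain random. Fix $2\le d\le k$ and projectors $Q_j$ of rank at most $d$ with $Q_jP_j=Q_j$.

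For $J\subseteq[q]$ and a tensor $T$ whose modes include $J$, define
$$M_{J,s}T=\sum_{S\subseteq J,\ |S|=s}T\times_{\ell\in S}(Q_\ell N_\ell)\times_{\ell\in J\setminus S}Q_\ell,\qquad M_J=\sum_{s\ge1}s\,M_{J,s}.$$

**Lemma 2.4.** *For every fixed $T$, we have $\|M_JT\|_{L^d}\le14\sqrt{d/m}\,\|T\|$.*

*Proof.* Put $a=4d/m$, so that $\|Q_\ell C_\ell\|^2\le a$ by (6). Define $\mu_0=1$ and $\mu_s=a^s+as\mu_{s-1}$. We prove by induction on $s$, for all $J$ and $T$, that
$$\|M_{J,s}T\|_{L^d}^2\le\mu_s\|T\|^2.$$
The case $s=0$ is clear.

For $s\ge1$, split $T$ orthogonally using $P_\ell$ and $I-P_\ell$ along each mode in $J$. The map $M_{J,s}$ annihilates every component except those with exactly $s$ factors $I-P_\ell$. After discarding the others, we may assume that
$$\sum_{\ell\in J}\|T\times_\ell(I-P_\ell)\|^2=s\|T\|^2.$$

Let $f=\|M_{J,s}T\|$. Orthogonality, as in Lemma 2.1, gives $\mathbb Ef^2\le a^s\|T\|^2$. The terms of $M_{J,s}T$ involving $G_\ell$ sum to $W_\ell\times_\ell(Q_\ell C_\ell G_\ell)$, where
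$$W_\ell=M_{J\setminus\{\ell\},\,s-1}\big(T\times_\ell(I-P_\ell)\big)$$
does not involve $G_\ell$. Consequently $\|\nabla f\|^2\le(4/m)\sum_\ell\|W_\ell\|^2$ almost everywhere. The triangle inequality in $L^{d/2}$ and the induction hypothesis give
$$\|\nabla f\|_{L^d}^2\le(4/m)\,s\mu_{s-1}\|T\|^2.$$
Now (G3) completes the induction.

Solving the recursion gives $\mu_s=a^ss!\sum_{i=0}^s1/i!\le e\,s!\,a^s$. For $1\le s\le q$ we have $s!\le q^{s-1}$, and also $qa\le1/4$. Hence
$$\sum_{s=1}^qs\sqrt{\mu_s}\le\sqrt{ea}\sum_{s\ge1}s\,2^{1-s}=4\sqrt{ea}\le14\sqrt{d/m}.\qquad∎$$

This yields a bound on the noise within any fixed product of $d$-dimensional subspaces.

**Proposition 2.5.** *The tensor $Z$ in (3) satisfies $\|\nu(QZ)\|_{L^d}\le Cq\sqrt d\,\Delta/m$.*

*Proof.* Write $QZ=\sum_jZ_j$, where $Z_j$ collects the terms of (3) with $\max S=j$. Then
$$(Z_j)_{[j]}=Q_jC_jG_jF_j.$$
Here $F_j$ is obtained by viewing each row of $H_j$ as a tensor, applying $M_{[j-1]}$, and applying $Q_\ell$ along the modes $\ell>j$. In particular, $F_j$ is independent of $G_j$.

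Apply Lemma 2.4 to each row and use the triangle inequality in $L^{d/2}$. With (4), this gives
$$\|F_j\|_{L^d}\le14\sqrt{d/m}\,\|H_j\|\le C\sqrt{d/m}\,\Delta.$$

Replacing every $Q_\ell$ by $P_\ell$ can only increase $\|F_j\|_{\rm op}$. After this replacement, Lemma 2.4 applies with $k$ in place of $d$. Lemma A.1 and (4) then give
$$\big\|\,\|F_j\|_{\rm op}\big\|_{L^d}\le140\sqrt{k/m}\,\big(\|H_j\|_{\rm op}^2+\|H_j\|^2/k\big)^{1/2}\le C\Delta/\sqrt m.$$

Conditionally on $F_j$, (G2) and (6) bound the $L^d$ norm of $\|(Z_j)_{[j]}\|_{\rm op}$ by
$$Cm^{-1/2}\big(\sqrt d\,\|F_j\|_{\rm op}+\|F_j\|\big).$$
Its unconditional $L^d$ norm is therefore at most $C\sqrt d\,\Delta/m$. Sum over $j$. ∎

Using Proposition 2.5 only at $d=k$ would give an excess error of order $m^{-1/2}$. The next, deterministic, result uses all scales. A nearly optimal Tucker approximation is concentrated on the leading singular directions of each mode, where the noise is smaller.

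**Proposition 2.6.** *Let $r\ge R$ be an integer, $d_t=2^tr$, and $k=d_h$ with $h\ge1$. Let $X_0$ have all mode sizes at most $k$ and lie within distance $\Delta$ of $\mathcal T$. Fix an ordered left singular basis of each $(X_0)_{[j]}$. Let $Q^t_j$ project onto its first $d_t$ vectors, or onto all of them if there are fewer. Suppose that a tensor $Z$ satisfies*
$$\nu(Q^tZ)\le\zeta\sqrt{d_t}\qquad(1\le t\le h).$$
*If $\hat Y\in\mathcal T$ minimizes $\|X_0-Z-Y\|^2$ over $\mathcal T$ to within an additive error $\gamma$, then*
$$\|X_0-\hat Y\|^2\le\min_{Y\in\mathcal T}\|X_0-Y\|^2+2\gamma+34\,qr\zeta\Delta+200\,qrk\zeta^2.$$

*Proof.* Let $Y_0$ attain the minimum, and put $g(Y)=\|X_0-Y\|^2-\|X_0-Y_0\|^2$. We first show that every $Y\in\mathcal T$ satisfies
$$\sum_{t=2}^h\sqrt{d_t}\,\|(Q^t-Q^{t-1})Y\|\le2q\sqrt r\,\Delta+4\sqrt{qk\,g(Y)}.\tag{7}$$

Let $\Pi_j=Y_{[j]}^\dagger Y_{[j]}$, a projector of rank at most $r$. The tensor $Y'$ with $Y'_{[j]}=(X_0)_{[j]}\Pi_j$ is obtained from $Y$ by a mode-$j$ multiplication, so $Y'\in\mathcal T$. By Pythagoras,
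$$\|Y_{[j]}-(X_0)_{[j]}\Pi_j\|^2=\|X_0-Y\|^2-\|X_0-Y'\|^2\le g(Y).\tag{8}$$

Let $\sigma_{j,i}$ be the singular values of $(X_0)_{[j]}$, extended by zeros. Let $v_{j,i}$ be the right singular vectors, with $v_{j,i}=0$ when $\sigma_{j,i}=0$. Put
$$e_{j,t}^2=\sum_{d_{t-1}<i\le d_t}\|\Pi_jv_{j,i}\|^2.$$
Then $\sum_te_{j,t}^2\le r$. The interval $(d_{t-2},d_{t-1}]$ contains $d_t/4$ integers, so
$$\sum_{t\ge2}d_t\,\sigma_{j,d_{t-1}}^2\le4\sum_{i>r}\sigma_{j,i}^2\le4\Delta^2.$$

In the product of the singular bases, $Q^t-Q^{t-1}$ keeps the entries whose largest index lies in $(d_{t-1},d_t]$. Using (8),
$$\|(Q^t-Q^{t-1})Y\|\le\Big(\sum_j\|(Q^t_j-Q^{t-1}_j)Y_{[j]}\|^2\Big)^{1/2}\le\sum_j\sigma_{j,d_{t-1}}e_{j,t}+\sqrt{q\,g(Y)}.$$
Multiply by $\sqrt{d_t}$ and sum over $t$. The Cauchy–Schwarz inequality for each $j$, together with $\sum_t\sqrt{d_t}\le4\sqrt k$, proves (7).

Now put $g=g(\hat Y)$. Since $Q^h$ is the identity,
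$$\hat Y-Y_0=Q^1(\hat Y-Y_0)+\sum_{t\ge2}(Q^t-Q^{t-1})\hat Y-\sum_{t\ge2}(Q^t-Q^{t-1})Y_0.$$
Each summand has all mode ranks at most $2r$, and those at level $t$ are fixed by $Q^t$. The first has norm at most $2\Delta+\sqrt g$. Apply (1) to each summand, and then (7) to both $\hat Y$ and $Y_0$:
$$|\langle Z,\hat Y-Y_0\rangle|\le\sqrt{2r}\,\zeta\,\big(6q\sqrt r\,\Delta+5\sqrt{qkg}\big).$$

Comparing $\hat Y$ with $Y_0$ in the perturbed problem gives $g\le\gamma+2|\langle Z,\hat Y-Y_0\rangle|$. Thus
$$g\le\gamma+17qr\zeta\Delta+10\zeta\sqrt{2qrkg}\le\gamma+17qr\zeta\Delta+\tfrac12g+100qrk\zeta^2.$$
Rearranging proves the claim. ∎

**Theorem 2.7.** *Fix $X$ and $\varepsilon,\eta\in(0,1)$. If*
$$m\ge\frac{Cq^2\,(R+\ln(1/\eta))}{\varepsilon},$$
*then Algorithm 1, with a suitable $k=O\big(q(R+\ln(1/\eta))/\varepsilon\big)$, returns with probability at least $1-\eta$ a tensor $\hat Y\in\mathcal T$ such that*
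$$\|X-\hat Y\|^2\le(1+\varepsilon)\min_{Y\in\mathcal T}\|X-Y\|^2.$$
*If step 4 is solved only to within additive squared error $\gamma$, the bound increases by $2\gamma$.*

*Proof.* Put $r=R+\lceil\ln(1/\eta)\rceil$. Let $k=2^hr$ be the smallest number of this form that is at least $C_0qr/\varepsilon$, where $C_0\ge2$ is an absolute constant. Choose $C$ so that $m\ge1600qk$.

Lemma 2.3 gives (4) and (5) except with probability $2qe^{-k}$. By (G1), condition (6) fails with probability at most $qe^{-m/32}\le qe^{-k}$. Condition on values of the $A_j'$ and $C_j$ for which all three hold.

Regard $X_0=PX$ and $Z$ as tensors over the column spaces of the $U_j$. Then $\|X_0-PY^*\|\le\Delta$, and the projectors $Q_j^t$ of Proposition 2.6 are fixed by the conditioning. Proposition 2.5 and Markov's inequality give
$$\nu(Q^tZ)\le\zeta\sqrt{d_t},\qquad \zeta=Cq\Delta/m\le C\Delta/k,$$
except with probability $e^{-d_t}$ for each $t$. Since $k\ge2qr$, the total failure probability is at most
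$$3qe^{-k}+\sum_{t\ge1}e^{-2^tr}\le5e^{-2r}\le\eta.$$

On the remaining event, Proposition 2.6 and (5) yield
$$\begin{aligned}
\|X-\hat Y\|^2&=\|X-PX\|^2+\|PX-\hat Y\|^2\\
&\le\|X-PY^*\|^2+2\gamma+Cqr\Delta^2/k\\
&\le(1+C'qr/k)\,\Delta^2+2\gamma.
\end{aligned}$$
The constant $C'$ does not depend on $C_0$, so we may take $C_0\ge C'$. ∎

### 2.4 Lower Bounds Under Arbitrary Oblivious Embeddings

The embeddings may now have any joint distribution that is independent of $X$ and of the prescribed components. An estimator is any measurable, possibly randomized, rule that maps the $A_j$, the $B_j$ and the prescribed components to a feasible tensor.

**Theorem 2.8.** *Let $R_1=R_2=R\le m$ and $n_1,n_2\ge Cm$. Suppose that $A_1$ and $A_2$ have at most $m$ rows; the other embeddings are unrestricted. For each task and each estimator, there is an input with $\mathrm{opt}>0$ on which, with probability at least $2/3$,*
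$$\frac{\|X-\hat Y\|^2}{\mathrm{opt}}\ge1+\begin{cases}c\,(R/m)^2&\text{for (C)},\\ c\,R/m&\text{for (D)},\\ c\sqrt{R/m}&\text{for (F), with mode 1 free}.\end{cases}$$

*Proof.* By averaging, it suffices to treat a random input while the embeddings and the estimator's randomness are fixed. Let $n=C_0m$ for a large integer $C_0$. Call an event *likely* if its probability tends to $1$ as $C_0\to\infty$, uniformly in everything else.

Take $X=G\circ e_1\circ\dots\circ e_1$, where $\circ$ is the outer product and $G$ is an $n\times n$ Gaussian matrix padded with zeros. When prescribed, $\Gamma_1$ and $\Gamma_2$ are independent uniformly random orthonormal $R$-frames in $\mathbb R^n$. For $\ell\ge3$, $\Gamma_\ell$ consists of the first $R_\ell$ coordinate vectors. Almost surely $\mathrm{opt}>0$, and it is likely that $\|G\|^2\le2n^2$.

For $i=1,2$, let $W_i$ be a rank-$m$ projector on $\mathbb R^n$ whose range contains the rows of $A_i$ restricted to these $n$ coordinates. Put
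$$H=(I-W_1)G(I-W_2),\qquad M=G-H.$$
Then $H$ is independent of $M$. Every $B_j$ is compressed along mode 1 or mode 2, so it is a function of $M$. The estimator's output therefore does not depend on $H$.

*Task (C).* The excess error is the squared distance from the estimated core to the optimal one. One slice of the optimal core is $\Gamma_1^\top M\Gamma_2+\xi$, where $\xi=\Gamma_1^\top H\Gamma_2$. Given $M$ and the factors, $\xi$ is a centered Gaussian vector with total variance
$$\tau=\|(I-W_1)\Gamma_1\|^2\,\|(I-W_2)\Gamma_2\|^2.$$
Since $\mathbb E\|W_i\Gamma_i\|^2=R/C_0$, it is likely that $\tau\ge R^2/2$.

For any fixed $a$ and $t>0$, diagonalizing the covariance gives $\mathbb Ee^{-t\|\xi-a\|^2}\le(1+2t\tau)^{-1/2}$. With $t=50/\tau$, Markov's inequality gives
$$\mathbb P\big(\|\xi-a\|^2\le\tau/100\big)\le\sqrt e/10<1/5.$$
For large $C_0$, with probability at least $2/3$, the excess is at least $R^2/200$ while $\mathrm{opt}\le2n^2$.

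*Task (D).* Let $Y$ be the $n\times n$ block of $\hat Y$ in the position of $G$. It has rank at most $R$. If $Y=0$, then $\|X\|^2-\|X-\hat Y\|^2\le0$. Otherwise,
$$\|X\|^2-\|X-\hat Y\|^2\le\big\langle G,Y/\|Y\|\big\rangle^2\le\big(\sqrt R\,\|M\|_{\rm op}+|\xi|\big)^2,$$
where $\xi=\langle H,Y/\|Y\|\rangle$ is conditionally Gaussian with variance at most $1$.

In bases adapted to $W_1$ and $W_2$,
$$M=\begin{pmatrix}G_{11}&G_{12}\\G_{21}&0\end{pmatrix},\qquad \|M\|_{\rm op}\le\|G_{11}\|_{\rm op}+\max\big(\|G_{12}\|_{\rm op},\|G_{21}\|_{\rm op}\big),$$
where the blocks are Gaussian and $G_{11}$ is $m\times m$. By (G1), it is likely that $\|M\|_{\rm op}\le1.1\sqrt n$. It is thus likely that $\|X\|^2-\|X-\hat Y\|^2\le1.5\,nR$.

For comparison, project $G$ onto the span of its first $R$ columns. Those columns contribute $nR$ squared standard Gaussians to the squared norm of the projection. The other columns contribute a further $R(n-R)$, independently. It is therefore likely that $\|X\|^2-\mathrm{opt}\ge1.9\,nR$. The excess is then at least $0.4\,nR$, while $\mathrm{opt}\le2n^2$.

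*Task (F).* Prescribe $\Lambda=(n/\sqrt R)\,I_R\circ e_1\circ\dots\circ e_1$. The squared error of a factor $\Gamma$ is
$$\|G\|^2+n^2-\frac{2n}{\sqrt R}\,\langle\Gamma,G\Gamma_2\rangle.$$
The largest value of the inner product is the nuclear norm of the $n\times R$ Gaussian matrix $G\Gamma_2$. By (G1), this is likely at least $0.9R\sqrt n$.

For the estimated factor $\hat\Gamma$,
$$\langle\hat\Gamma,G\Gamma_2\rangle\le\sqrt R\,\|M\Gamma_2\|+\langle\hat\Gamma,H\Gamma_2\rangle.$$
Here $\mathbb E\|M\Gamma_2\|^2=(R/n)\,\mathbb E\|M\|^2\le2mR$. The last term is conditionally centered Gaussian with variance at most $R$. The right side is therefore likely at most $0.1R\sqrt n$. The excess is then at least $1.6\,n\sqrt{nR}$, while $\mathrm{opt}\le3n^2$.

Fixing $C_0$ large enough and substituting $n=C_0m$ proves all three bounds. ∎

Suppose that the inequality of [1, Theorem 2.6] holds with $\varepsilon\le1/3$. Minimizing the compressed objective then solves (F) within a factor $1+3\varepsilon$. For large modes and small $\varepsilon$, that inequality consequently requires $\Omega(R/\varepsilon^2)$ rows under every oblivious embedding.

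The slower rate also occurs in HOOI-RE itself when its embeddings are fixed.

**Example 2.9.** Let $q=2$ and $R=1$, and let $X=\operatorname{diag}(1+m^{-1/2},1)$, padded with zeros. Then $\mathrm{opt}=1$. Run HOOI-RE with fixed Gaussian embeddings, and let $W_i$ be the leading $2\times2$ block of $A_i^\top A_i/m$.

Up to sign and normalization, one sweep sends the first factor $u$ to $XW_2XW_1u$. This matrix is a product of two positive definite matrices, so from a generic start $u$ converges, up to sign, to its leading eigenvector.

By the central limit theorem, $\sqrt m\,(XW_2XW_1-I)$ converges in law to a Gaussian with positive density on the symmetric matrices. With probability bounded away from zero as $m\to\infty$, the leading eigenvector therefore has $u_2^2>1/2$. Any rank-one fit with this factor has squared error at least
$$\|X\|^2-\|X^\top u\|^2=1+u_2^2\big((1+m^{-1/2})^2-1\big)\ge1+m^{-1/2}.$$

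## 3 Significance and Impact

For each fixed order, these results determine up to constants how much compression is possible in the setting of [1]. The optimal relative excess errors are $(R/m)^2$ for the core, $R/m$ for the decomposition, and $\sqrt{R/m}$ for a factor with a prescribed core. The last two are consistent because a prescribed core can put large weight on directions in which the data are weak. Inequality (7) shows that a nearly optimal decomposition cannot do so.

The results also bear on the choice between fixed and fresh embeddings. Example 2.9 shows that fixed embeddings can hold HOOI-RE at excess error $m^{-1/2}$, although the same compressions support error $O(1/m)$. Conversely, $T$ oblivious draws with $m$ rows can be stacked into one draw with $Tm$ rows. Any method that sees the data only through $T$ such draws therefore needs $Tm=\Omega(R/\varepsilon)$ for large modes.

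The constants for the two updates do not depend on $q$. For the full decomposition, a factor $q^2$ separates our bounds, and we do not know whether any growth in $q$ is necessary. The upper bounds are proved for Gaussian embeddings and do not cover the subsampled cosine transforms used in the experiments of [1].

Finally, Theorem 2.7 concerns the information retained by compression. Step 4 is a singular value decomposition when $q=2$. For $q\ge3$ it remains a nonconvex problem, although its size is independent of the $n_j$, and we claim no polynomial-time algorithm for it. We have not evaluated the estimator empirically.

## A Additional Background Results

We use three published facts.

**(G1)** [11, 13]. Let $G$ be an $a\times b$ Gaussian matrix with $a\ge b$, and let $t\ge0$. Each of the bounds
$$\sigma_{\max}(G)\le\sqrt a+\sqrt b+t,\qquad\sigma_{\min}(G)\ge\sqrt a-\sqrt b-t$$
fails with probability at most $e^{-t^2/2}$. If $a\ge b+2$, then $\mathbb E\|G^\dagger\|^2=b/(a-b-1)$.

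**(G2)** (Chevet's inequality with Gaussian concentration; see [11, Section 10].) For fixed matrices $S,T$, a Gaussian matrix $G$, and $p\ge2$,
$$\big\|\,\|SGT\|_{\rm op}\big\|_{L^p}\le\|S\|\,\|T\|_{\rm op}+\|S\|_{\rm op}\|T\|+C\sqrt p\,\|S\|_{\rm op}\|T\|_{\rm op}.$$

**(G3)** [14]. For a locally Lipschitz function $f$ of a standard Gaussian vector and $p\ge2$,
$$\|f\|_{L^p}^2\le\|f\|_{L^2}^2+(p-2)\,\|\nabla f\|_{L^p}^2.$$

The next two lemmas are variants of results in [15] and [16], respectively. We include proofs of the forms used above.

**Lemma A.1.** *Let $k\ge2$ be an integer. Suppose that a random matrix $M$ satisfies $\|Mx\|_{L^k}\le\alpha\|x\|$ for every fixed $x$. Then, for every fixed matrix $H$,*
$$\big\|\,\|MH\|_{\rm op}\big\|_{L^k}\le10\alpha\,\big(\|H\|_{\rm op}^2+\|H\|^2/k\big)^{1/2}.$$

*Proof.* If $V$ has at most $k$ orthonormal columns, a $1/2$-net of size at most $5^k$ gives $\mathbb E\|MV\|_{\rm op}^k\le(10\alpha)^k$. Divide the left singular vectors of $H$ into consecutive blocks $V_0,V_1,\dots$ of $k$ vectors, the last possibly smaller. Then
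$$\|MH\|_{\rm op}^2\le\sum_b\sigma_{bk+1}(H)^2\,\|MV_b\|_{\rm op}^2,\qquad\sum_b\sigma_{bk+1}(H)^2\le\|H\|_{\rm op}^2+\|H\|^2/k.$$
The triangle inequality in $L^{k/2}$ finishes the proof. ∎

**Lemma A.2.** *Let $m\ge1600qk$. Let $L$ be a Kronecker product of at most $q$ independent matrices $A_\ell/\sqrt m$, where each $A_\ell$ is Gaussian with $m$ rows. Then $\|Lx\|_{L^k}\le2\|x\|$ for every fixed $x$. On any fixed subspace of dimension at most $k$, the bound $\|Lx\|^2\ge\|x\|^2/2$ holds for all $x$ with probability at least $1-e^{-k}$.*

*Proof.* Let $\|x\|=1$, and apply the factors of $L$ one at a time. Conditionally on the past, each step multiplies the squared norm by a convex combination of $\chi_m^2/m$ variables. This follows from the singular value decomposition of the current matricization.

For $\theta=40k$,
$$\mathbb E(\chi^2_m/m)^{\theta}=\prod_{i=0}^{\theta-1}(1+2i/m),\qquad\mathbb E(\chi^2_m/m)^{-\theta}=\prod_{i=1}^{\theta}(1-2i/m)^{-1}.$$
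Both are at most $e^{4\theta^2/m}$. Jensen's inequality at each step gives
$$\mathbb E\|Lx\|^{\pm2\theta}\le e^{4q\theta^2/m}\le e^{\theta/10},$$
which proves the moment bound.

Markov's inequality now gives
$$\mathbb P\big(\big|\|Lx\|^2-1\big|>1/4\big)\le2e^{\theta/10}(4/5)^\theta\le2e^{-4k}.$$
Take a $1/4$-net of the unit sphere of the subspace, of size at most $9^k$. The norm of a quadratic form is at most twice its largest absolute value on this net. The distortion is therefore at most $1/2$, except with probability $2\cdot9^ke^{-4k}\le e^{-k}$. ∎
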